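\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\dc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ds}{\mathbf{s}}
\newcommand{\dm}{\mathbf{m}}
\newcommand{\dz}{\mathbf{0}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Computability and succinctness for conditional belief,\\ degrees of belief, and safe belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andersen, Bolander, van Ditmarsch and Jensen showed that on plausibility models with finite information cells, the logics of conditional belief, degrees of belief and safe belief all characterise bisimilarity, when the last two are interpreted on the normalised model. The three theories of a pointed model therefore determine one another. We ask what it takes to obtain one from another. Let $\dc,\dd,\ds$ be their Turing degrees, and let $\dm$ be the least Turing degree of a presentation of the bisimulation contraction of the reachable part of the model. We prove that the quadruples that occur are exactly those in which $\dc\le\dd\le\dm$, $\dc\le\ds\le\dm$, and $\dd,\ds,\dm$ are computably enumerable in $\dc$. Two agents, one atom and cells of at most three worlds realise them all. On finite two-agent models, each of the three logics can be exponentially more succinct than the other two combined, already for telling two worlds apart, and whatever Boolean connectives are allowed. In contrast, on models with at most $N$ worlds over a fixed finite set of atoms, the three logics translate into one another in time polynomial in $N$ and the input, provided that subformulas may be shared.
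\end{abstract}

\section{Introduction}

In belief revision, an agent's doxastic state is commonly pictured as an ordering of possibilities by plausibility \cite{lewis,grove,spohn}. Dynamic epistemic logic gives such an ordering to each agent in a Kripke model \cite{benthem,bs}. Three modal languages are in common use for the resulting plausibility models. They say what an agent believes on a condition, how firmly she believes something, and which of her beliefs would survive any true information.

Andersen, Bolander, van Ditmarsch and Jensen \cite{abdj} found a notion of bisimulation that fits all three. They evaluate degrees of belief and safe belief after \emph{normalising} the model: within an agent's information cell, each world is made as plausible as its most plausible bisimilar copy. They proved that the three logics then distinguish the same pointed models, although they differ in expressivity. They concluded that, succinctness aside, the logics serve equally well for describing a given model.

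So each of the three theories of a pointed model determines the other two. We ask whether it also lets us \emph{find} them. If we may put any question about the agents' conditional beliefs, can we work out their degrees of belief? And when the model is finite, how much longer can a description become if we change language? Throughout, we use the models and semantics of \cite{abdj}. In particular, information cells are finite, while domains may be infinite.

\begin{figure}[h]
\[
\begin{array}{c@{\qquad\qquad}c@{\qquad\qquad}c}
\boxed{\,x<_a y<_a e\,} & \boxed{\,x<_a y\simeq_a e\,} & \boxed{\,x\simeq_a y<_a e\,}\\[2mm]
D\text{-switch} & S\text{-switch} & \text{neutral switch}
\end{array}
\]
\caption{Three orders on a cell of agent $a$. Smaller worlds are more plausible, and $\simeq_a$ denotes equal plausibility.}
\label{fig:switch}
\end{figure}

Figure~\ref{fig:switch} shows the difficulty. Let $p$ be true at $e$ only, and suppose that $x$ and $y$ are not bisimilar. In the left cell, $a$ believes $\neg p$ to degree 1. In the middle cell, she considers it possible that $\neg p$ is true without being safely believed. If $x$ and $y$ are bisimilar, normalisation turns both cells into the right one, where both statements fail. Whether $x$ and $y$ are bisimilar may depend on a difference far away in the model. Degrees of belief detect such a difference at once in the left cell, and safe belief does so in the middle cell. In either case the other two logics have to search for it.

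On an infinite model this search need not end. Our main result, Theorem~\ref{thm:degrees}, says exactly how far apart the three theories can then be. The conditional belief theory is always computable from each of the others. Each of the others is Turing equivalent to a set that can be enumerated from the conditional belief theory. No further constraint links the three Turing degrees.

On a finite model the search ends, but writing it down can take an exponentially long formula. Conditional belief has an exponential advantage of its own, so each logic can be exponentially more succinct than the other two together (Theorem~\ref{thm:succinct}). These gaps become polynomial when subformulas may be shared. Indeed, a single translation then works for all models of a given size over a given finite set of atoms (Theorem~\ref{thm:circuits}).

\paragraph*{Overview of content}
Sections~\ref{sec:models} and~\ref{sec:logic} recall the models and logics, and prove two basic lemmas. Section~\ref{sec:comp} characterises the Turing degrees of the theories of a model. Section~\ref{sec:succ} treats succinctness on finite models. Section~\ref{sec:comparison} compares the results with earlier work and notes a consequence for planning.

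\section{Plausibility models and bisimulation}\label{sec:models}

Fix a finite non-empty set $A$ of agents and an effectively listed, countably infinite set $P$ of atoms.

\begin{definition}[Plausibility model]
A \emph{plausibility model} is a triple $M=(W,\ge,V)$ with $V:W\to 2^P$. For each agent $a$, the set $W$ is partitioned into finite \emph{$a$-cells} $[w]_a$, and $\ge_a$ is a union of total preorders, one on each $a$-cell. We read $w\ge_a v$ as saying that $v$ is at least as plausible as $w$.
\end{definition}

A cell is \emph{tied} if all its worlds are equally plausible. A model is \emph{over} $Q\subseteq P$ if all atoms outside $Q$ are false everywhere. Two worlds are adjacent if they share a cell. \emph{Distance} and \emph{component} refer to this graph.

Let $R$ be a relation on $W$, with equivalence closure $R^=$. For $w,v$ in one $a$-cell, put $w\ge_a^R v$ if $w^*\ge_a v^*$, where $u^*$ denotes a most plausible world of $[u]_a$ among those $R^=$-related to $u$. An \emph{autobisimulation} is a non-empty $R$ that preserves atoms and has the usual forth and back properties for every $\ge_a^R$ and its converse. There is a largest autobisimulation, and it is an equivalence relation \cite[Proposition 1]{abdj}. The worlds that it relates are \emph{bisimilar}. Worlds of different models are compared in the disjoint union.

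\begin{definition}[Normalisation, rank, contraction]
Write $\succeq_a$ for $\ge_a^R$, where $R$ is the largest autobisimulation. The \emph{normalisation} of $M$ is $(W,\succeq,V)$, and $M$ is \emph{normal} if it equals its normalisation. The relation $\succeq_a$ divides each $a$-cell into layers, which we number $0,1,2,\dots$, starting from the most plausible. The \emph{rank} $\rk_a(v)$ is the number of the layer of $v$. The \emph{contraction} of $M$ has the bisimulation classes as worlds, with the inherited valuation. Two classes are related by $\ge_a$ if they have representatives related by $\succeq_a$.
\end{definition}

Bisimilar worlds in one cell have the same rank, and normalisation leaves tied cells tied.

\begin{definition}[Switch]
A \emph{switch} is a cell $\{x,y,e\}$ with one of the orders in Figure~\ref{fig:switch}, in which the valuation of $e$ differs from those of $x$ and $y$. It is \emph{closed} if $x$ and $y$ are bisimilar, and \emph{open} otherwise.
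\end{definition}

Normalisation leaves an open switch unchanged and gives a closed switch the neutral order.

\section{Logical language and semantics}\label{sec:logic}

\begin{definition}[Language and satisfaction]
The language $L^{CDS}$ is given by
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid K_a\phi\mid B_a^\phi\phi\mid B_a^n\phi\mid\Box_a\phi
\qquad(p\in P,\ a\in A,\ n\in\mathbb N).
\]
The Boolean clauses are standard. At a world $w$:
\begin{itemize}
\item $K_a\phi$ holds iff $\phi$ holds throughout $[w]_a$;
\item $B_a^\psi\phi$ holds iff $\phi$ holds at all $\ge_a$-minimal $\psi$-worlds of $[w]_a$ \hfill (conditional belief, $C$);
\item $B_a^n\phi$ holds iff $\phi$ holds at all $v\in[w]_a$ with $\rk_a(v)\le n$ \hfill (degrees of belief, $D$);
\item $\Box_a\phi$ holds iff $\phi$ holds at all $v\in[w]_a$ with $\rk_a(v)\le\rk_a(w)$ \hfill (safe belief, $S$).
\end{itemize}
For a subsequence $X$ of $CDS$, the language $L^X$ has knowledge and the belief modalities in $X$.
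\end{definition}

The duals of $K_a$ and $\Box_a$ are $\hK_a$ and $\Diamond_a$. We put $E\phi=\bigwedge_aK_a\phi$, with dual $\hE$. Thus $E^r\phi$ says that $\phi$ holds at all worlds within distance $r$. We rely on the following known results.

\begin{theorem}[{\cite[Theorem 1, Corollary 1, Propositions 2 and 3]{abdj}}]\label{thm:abdj}
Two worlds are bisimilar iff they satisfy the same $L^C$-formulas, and in that case they satisfy the same $L^{CDS}$-formulas. The contraction of a model is a normal plausibility model, and each world is bisimilar to its class in the contraction.
\end{theorem}

In a given $a$-cell, let $\rk_a(\phi)$ be the least rank of a $\phi$-world, or $\infty$ if there is none. We use a version of Lewis's comparative possibility \cite{lewis}:
\[
\alpha\lhd_a\beta\ :=\ \hK_a\alpha\wedge B_a^{\alpha\vee\beta}\neg\beta .
\]

\begin{lemma}\label{lem:basic}
The following hold in every plausibility model.
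\begin{enumerate}
\item[(i)] On a finite set of worlds, every union of bisimulation classes is defined by an $L^C$-formula.
\item[(ii)] $B_a^\psi\phi$ holds in a cell iff $\phi$ holds at all its $\psi$-worlds of least rank. Hence $\alpha\lhd_a\beta$ holds iff $\rk_a(\alpha)<\rk_a(\beta)$.
\item[(iii)] The $a$-cells of bisimilar worlds meet the same bisimulation classes, and rank them alike.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a disjunction of conjunctions of the distinguishing formulas supplied by Theorem~\ref{thm:abdj}.

For (ii), let $v^*$ be a most plausible bisimilar copy of $v$ in its cell. Truth sets are closed under bisimilarity, so a $\psi$-world $v$ has least rank iff $v^*$ is a $\ge_a$-minimal $\psi$-world. In particular every $\ge_a$-minimal $\psi$-world has least rank. The two sets of worlds therefore meet the same bisimulation classes.

For (iii), use (i) to define each class on the union of the two cells. The two worlds agree on $\hK_a\alpha$ and $\alpha\lhd_a\beta$ for all the defining formulas $\alpha,\beta$.
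\end{proof}

By (iii), each cell of the contraction is the image of a cell of the model, ordered by rank. From (ii) we get two ways of eliminating conditional belief. The first is well known \cite{boutilier,lamarre,bs,demey,abdj}:
\begin{equation}\label{eq:CS}
B_a^\psi\phi\ \leftrightarrow\ \bigl(\hK_a\psi\to\hK_a(\psi\wedge\Box_a(\psi\to\phi))\bigr).
\end{equation}
The second adapts \cite[Definition 10]{abdj}. Read $B_a^{-1}\chi$ as $\top$. In every cell with $\rk_a(\psi)\le m$ or $\rk_a(\psi)=\infty$,
\begin{equation}\label{eq:CD}
B_a^\psi\phi\ \leftrightarrow\ \bigwedge_{n=0}^{m}\bigl(B_a^{n-1}\neg\psi\to B_a^n(\psi\to\phi)\bigr),
\end{equation}
because only the conjunct with $n=\rk_a(\psi)$ can fail.

We evaluate a formula \emph{literally} if we take the ranks from $\ge_a$ itself, without normalising. By (ii), truth in a model is literal truth in its normalisation. The literal truth of a formula of modal depth $k$ depends only on the part of the model within distance $k$.

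\begin{lemma}\label{lem:switch}
Let $\{x,y,e\}$ be a switch of agent $a$. Consider a modality of agent $a$, other than $B_a^n$ for a $D$-switch and other than $\Box_a$ for an $S$-switch. Suppose that each of its arguments has the same truth value at $x$ as at $y$. Then, evaluated literally, the modality yields the same values at $x,y,e$ as it does under the neutral order. In particular it yields the same value at $x$ as at $y$.
\end{lemma}

\begin{proof}
Knowledge ignores the order. Consider $B_a^\psi$. If $\psi$ holds at $x$, the minimal $\psi$-worlds form the set $\{x\}$ or $\{x,y\}$. Otherwise only $e$ can satisfy $\psi$. In a $D$-switch or a neutral switch, $\Box_a$ ranges over $\{x\}$ or $\{x,y\}$ at $x$ and $y$, and over the whole cell at $e$. In an $S$-switch or a neutral switch, $B_a^0$ ranges over $\{x\}$ or $\{x,y\}$, and $B_a^n$ for $n\ge1$ ranges over the whole cell. By assumption, the ranges $\{x\}$ and $\{x,y\}$ give the same result.
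\end{proof}

The two excluded modalities do see the difference. Suppose that, within the switch, $p$ holds at $e$ only. Then
\begin{equation}\label{eq:read}
\begin{array}{l}
\text{a $D$-switch is open iff $B_a^1\neg p$ holds at $e$;}\\[1mm]
\text{an $S$-switch is open iff $\hK_a(\neg p\wedge\Diamond_ap)$ holds at $e$.}
\end{array}
\end{equation}

\section{Computability characterisation for $L^C$, $L^D$ and $L^S$}\label{sec:comp}

We use standard notions of computability theory \cite{soare}. A Turing degree is \emph{c.e.\ in} $\dc$ if it contains a set that is computably enumerable with an oracle of degree $\dc$. The join of sets is written $\oplus$, and that of Turing degrees $\vee$.

Given a pointed model $(M,w)$, let $T^X$ be the set of $L^X$-formulas true at $w$. Let $\dc,\dd,\ds$ be the Turing degrees of $T^C,T^D,T^S$. We also want to measure how hard it is to write down the model itself.

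\begin{definition}[Presentation]
Take a copy of the contraction of the component of $w$ whose domain is $\mathbb N$ or a finite initial segment of it, with $0$ as the class of $w$. A \emph{presentation} is an oracle for such a copy. It decides the domain and the valuation, and for each world and agent it returns the cell as a finite list, with its order.
\end{definition}

\subsection{Constraints on the Turing degrees}

Fix $(M,w)$. Let $W_r$ be the set of worlds within distance $r$ of $w$. It is finite. An \emph{$r$-translation} of a formula is a formula that agrees with it on $W_r$. Replacing the arguments of a connective or modality by $(r+1)$-translations yields an $r$-translation.

\begin{proposition}\label{prop:down}
$T^{CD}$ has Turing degree $\dd$, and $T^{CS}$ has Turing degree $\ds$. In particular $\dc\le\dd$ and $\dc\le\ds$.
\end{proposition}

\begin{proof}
For $T^{CS}$, apply \eqref{eq:CS}. For $T^{CD}$, we use the oracle $T^D$ to compute an $r$-translation into $L^D$ of any $L^{CD}$-formula, by recursion on the formula and for all $r$. The only case needing work is $B_a^\psi\phi$. Compute $(r+1)$-translations $\psi',\phi'$ of its arguments, and search for an $m$ with
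\[
E^r(\hK_a\psi'\to\neg B_a^m\neg\psi')\in T^D .
\]
There is one, since $W_{r+1}$ is finite. The right side of \eqref{eq:CD}, for $\psi'$ and $\phi'$, is then an $r$-translation. Finally, a formula holds at $w$ iff its $0$-translation belongs to $T^D$.
\end{proof}

In the other direction we begin with a single modality. For $\chi\in L^C$, call $B_a^n\chi$ a \emph{$D$-basic} formula and $\Diamond_a\chi$ an \emph{$S$-basic} formula.

\begin{lemma}\label{lem:witness}
From a basic formula $\beta$ one can compute a sequence $\beta_0,\beta_1,\dots$ of $L^C$-formulas, each implying the next, such that $\beta$ holds at a world iff some $\beta_j$ does.
\end{lemma}

\begin{proof}
The formula $B_a^n\chi$ says that $\rk_a(\neg\chi)>n$. This holds iff $K_a\chi$ holds or, for some $\alpha_0,\dots,\alpha_n\in L^C$,
\[
(\alpha_0\lhd_a\alpha_1)\wedge\dots\wedge(\alpha_{n-1}\lhd_a\alpha_n)\wedge(\alpha_n\lhd_a\neg\chi)
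\]
holds. Sufficiency follows from Lemma~\ref{lem:basic}(ii). For necessity when $K_a\chi$ fails, let $\alpha_i$ define, within the cell, the bisimulation class of a world of rank $i$.

The formula $\Diamond_a\chi$ holds at $v$ iff $\rk_a(\chi)\le\rk_a(v)$. This is so iff $\alpha\wedge\neg(\alpha\lhd_a\chi)$ holds at $v$ for some $\alpha\in L^C$. Indeed, such an $\alpha$ gives $\rk_a(\chi)\le\rk_a(\alpha)\le\rk_a(v)$. Conversely, we can let $\alpha$ define the class of $v$ within its cell.

In both cases, list the witnessing formulas and let $\beta_j$ be the disjunction of the first $j+1$.
\end{proof}

The second half of this proof is the defeasibility reading of safe belief discussed in \cite[Section 3]{abdj}. The lemma does not let us enumerate a whole theory, since basic formulas may occur under negations and further modalities. However, an enumerable amount of information is enough to recognise a correct local translation.

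\begin{proposition}\label{prop:up}
The Turing degrees $\dd$ and $\ds$ are c.e.\ in $\dc$, and $T^{CDS}$ has Turing degree $\dd\vee\ds$.
\end{proposition}

\begin{proof}
For $X\in\{D,S\}$, let $I^X$ consist of the formulas true at $w$ that have one of the forms
\[
E^r(\theta\to\beta)\qquad\text{or}\qquad\neg E^r(\beta\to\theta),
\]
with $r\in\mathbb N$, $\theta\in L^C$ and $\beta$ an $X$-basic formula.

\step{Claim 1.} $I^X$ is c.e.\ in $T^C$.

\step{Proof of Claim 1.} Take the $\beta_j$ of Lemma~\ref{lem:witness}. Since they get weaker and $W_r$ is finite, $E^r(\theta\to\beta)$ holds at $w$ iff some $E^r(\theta\to\beta_j)$ does. Also, $\neg E^r(\beta\to\theta)$ holds at $w$ iff some $\neg E^r(\beta_j\to\theta)$ does. All these formulas with $\beta_j$ are in $L^C$.

\step{Claim 2.} $T^C\oplus I^X$ computes $T^{CX}$, and $T^C\oplus I^D\oplus I^S$ computes $T^{CDS}$.

\step{Proof of Claim 2.} We recursively compute $r$-translations into $L^C$, writing $\Box_a$ as $\neg\Diamond_a\neg$. Once the arguments have been replaced by $(r+1)$-translations, what remains is an $L^C$-formula or a basic formula $\beta$. By Lemma~\ref{lem:basic}(i), some $\theta\in L^C$ agrees with $\beta$ on $W_r$. Two queries to $I^X$ decide whether a given $\theta$ does, so we find one by search. We then look up the $0$-translation in $T^C$.

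\medskip
Since $T^{CX}$ computes both $T^C$ and $I^X$, it is Turing equivalent to $T^C\oplus I^X$, which is c.e.\ in $T^C$. Proposition~\ref{prop:down} and the second half of Claim 2 finish the proof.
\end{proof}

\begin{proposition}\label{prop:pres}
Among the Turing degrees of presentations there is a least one, $\dm$. It is c.e.\ in $\dc$, and $\dd\vee\ds\le\dm$.
\end{proposition}

\begin{proof}
Let $g(r)$ be the number of bisimulation classes meeting $W_r$. By Lemma~\ref{lem:basic}(iii), this is the number of worlds within distance $r$ of the designated world in the contraction. So every presentation computes $g$. It also computes $T^{CDS}$ by literal evaluation, since the contraction is normal.

We have $g(r)\ge k$ iff there are $k$ formulas of $L^C$ whose truth sets on $W_r$ are non-empty and pairwise disjoint. For given formulas, $T^C$ decides this. Hence $\{(r,k)\mid g(r)\ge k\}$ is c.e.\ in $T^C$, and the Turing degree $\dm$ of $T^C\oplus g$ is c.e.\ in $\dc$.

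It remains to compute a presentation from $T^C\oplus g$. At stage $r$, search for $g(r)$ formulas as above. Each defines exactly one class on $W_r$. A formula $\alpha$ of stage $r$ and a formula $\beta$ of stage $r+1$ define the same class iff $\hE^r(\alpha\wedge\beta)\in T^C$. We can thus number the classes in order of appearance. The valuation, cells and orders at the class of $\alpha$ are read off from
\[
\hE^r(\alpha\wedge p),\qquad\hE^r(\alpha\wedge\hK_a\beta),\qquad\hE^r\bigl(\alpha\wedge(\beta\lhd_a\gamma)\bigr),
\]
where $\beta,\gamma$ range over the formulas of stage $r+1$. The domain is finite or $\mathbb N$, hence decidable.
\end{proof}

\subsection{Realising the Turing degrees}

We now show that there are no further constraints. We attach infinitely many switches to a path, and open a switch by placing a difference at a distance given by the running time of a computation.

\begin{proposition}\label{prop:real}
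Let $Z_0,Z_1,Z_2,Z_3\subseteq\mathbb N$ be c.e.\ in $Z_0$. Suppose that $Z_1$ and $Z_2$ each compute $Z_0$, and that $Z_3$ computes $Z_1$ and $Z_2$. Then there is a pointed two-agent model over one atom, with cells of at most three worlds, for which $\dc,\dd,\ds,\dm$ are the Turing degrees of $Z_0,Z_1,Z_2,Z_3$.
\end{proposition}

\begin{proof}
Fix $Z_0$-computable enumerations of the four sets in stages $1,2,\dots$, with all of $Z_0$ enumerated at stage 1. For $i=4n+l$ with $l<4$, let $t(i)$ be the stage at which $n$ enters $Z_l$, or $\infty$ if it never does.

Let $a_i$ be the agent $a$ for even $i$ and the agent $b$ for odd $i$. The model $M$ has worlds $u_i,e_i,x_{i,k},y_{i,k}$ for $i,k\in\mathbb N$, and designated world $u_0$. Its cells are as follows.
\begin{itemize}
\item $\{u_0\}$ is a $b$-cell, and $\{u_i,u_{i+1},e_i\}$ is a tied $a_i$-cell.
\item $G_i=\{x_{i,0},y_{i,0},e_i\}$ is an $a_{i+1}$-cell. It is a $D$-switch if $i\equiv1\pmod4$, an $S$-switch if $i\equiv2\pmod4$, and a neutral switch otherwise.
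\item $\{x_{i,k},x_{i,k+1}\}$ and $\{y_{i,k},y_{i,k+1}\}$ are tied $a_{i+k}$-cells. We call these two infinite paths the \emph{rays} of $G_i$.
\end{itemize}
The atom $p$ is true at every $u_i$ and $e_i$, at the \emph{mark} $y_{i,t(i)}$ whenever $t(i)$ is finite, and nowhere else.

\step{Claim 1.} Each of the sets $\{u_i\}$, $\{e_i\}$ and $\{x_{i,k},y_{i,k}\}$ is defined by a formula that has only knowledge modalities and is computable from the indices.

\step{Proof of Claim 1.} The formula $\zeta=K_ap\wedge K_bp$ defines the set of all $u_i$. Then $(K_ap\vee K_bp)\wedge\neg\zeta$ defines the set of all $e_i$, and $K_b\zeta$ defines $u_0$. Once a world is defined, $\hE$ lets us define the worlds at any given distance from it. The worlds $u_i$ and $e_i$ are at distances $i$ and $i+1$ from $u_0$. The worlds $x_{i,k}$ and $y_{i,k}$ are the only ones at distance $k+1$ from $e_i$ and distance $i+k+2$ from $u_0$.

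\step{Claim 2.} The pairs of distinct bisimilar worlds are exactly the pairs $x_{i,k},y_{i,k}$ with $t(i)=\infty$. In particular, $G_{4n+l}$ is open iff $n\in Z_l$.

\step{Proof of Claim 2.} By Claim 1, only pairs $x_{i,k},y_{i,k}$ can be bisimilar. If $t(i)$ is finite, Claim 1 and $p$ let us define the mark. Its distance is $|t(i)-k|$ from $y_{i,k}$ and $t(i)+k+1$ from $x_{i,k}$, so these worlds are not bisimilar.

If $t(i)=\infty$, an induction shows that every $L^C$-formula agrees at $x_{i,k}$ and $y_{i,k}$ for all $k$. The atoms agree. A knowledge or conditional belief formula of agent $a_{i+1}$ is constant on $G_i$. All the other cells involved are corresponding tied cells of the two rays.

\step{Claim 3.} $T^C,T^D,T^S$ compute $Z_0,Z_1,Z_2$ respectively, and $\dm$ is the Turing degree of $Z_3$.

\step{Proof of Claim 3.} Using $\hE$, each theory decides whether a formula of its language holds somewhere in one of the sets of Claim 1. Now $n\in Z_0$ iff $p$ holds somewhere in $\{x_{4n,1},y_{4n,1}\}$. By Claim 2, the formulas in \eqref{eq:read}, evaluated at $e_{4n+1}$ and $e_{4n+2}$ for the agent of the switch, decide whether $n\in Z_1$ and whether $n\in Z_2$.

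In any presentation we can locate $e_{4n+3}$ by Claim 1. The image of $G_{4n+3}$ has three worlds if $n\in Z_3$ and two otherwise. So every presentation computes $Z_3$. Conversely, $Z_3$ computes all four sets and hence the function $t$, including its infinite values. By Claim 2 it computes a presentation.

\step{Claim 4.} $Z_0,Z_1,Z_2$ compute $T^C,T^D,T^S$ respectively.

\step{Proof of Claim 4.} Let $X\in\{C,D,S\}$, and let $\phi\in L^X$ have modal depth $k$. Its truth value at $u_0$ is its literal value in the normalisation of $M$. Obtain $M'$ from that normalisation by making $p$ false at all marks with $t(i)>k$, keeping all orders. These marks are at distance greater than $k$ from $u_0$, so the literal value of $\phi$ at $u_0$ is unchanged.

Let $J$ be the set of those $i$ for which $t(i)>k$ and $G_i$ is not an $X$-switch in $M$. (For $X=C$ the second condition is vacuous.) Obtain $M''$ from $M'$ by giving every $G_i$ with $i\in J$ the neutral order. We show by induction that every $L^X$-formula has the same literal truth set in $M'$ and $M''$, and agrees at $x_{i,j}$ and $y_{i,j}$ for all $i\in J$ and all $j$. This holds for atoms, as these rays have no marks, and the Boolean steps are immediate. For a modality evaluated in a cell $G_i$ with $i\in J$, apply Lemma~\ref{lem:switch}. Every other cell has the same order in both models, and the two rays consist of corresponding tied cells.

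It therefore suffices to evaluate $\phi$ literally in $M''$. The oracle $Z_0$ decides whether $t(i)\le k$, and finds $t(i)$ if so. It thus computes the valuation of $M''$ and the order of every cell that is not an $X$-switch in $M$. The order of an $X$-switch depends on whether it is open in $M$, which $Z_1$ decides for $X=D$ and $Z_2$ decides for $X=S$. All of this is uniform in $k$, so the claim follows.

\medskip
Claims 3 and 4 prove the proposition.
\end{proof}

\subsection{Combining the results}

\begin{theorem}[Characterisation of the Turing degrees]\label{thm:degrees}
A quadruple $(\dc,\dd,\ds,\dm)$ of Turing degrees arises from a pointed plausibility model with finite cells if and only if
\[
\dc\le\dd\le\dm,\qquad\dc\le\ds\le\dm,\qquad\text{and $\dd,\ds,\dm$ are c.e.\ in $\dc$.}
\]
Every such quadruple arises from a two-agent model over one atom with cells of at most three worlds. In every pointed model, $T^{CD}$ has Turing degree $\dd$, $T^{CS}$ has Turing degree $\ds$, and $T^{DS}$ and $T^{CDS}$ have Turing degree $\dd\vee\ds$.
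\end{theorem}

\begin{proof}
Necessity and the last sentence follow from Propositions~\ref{prop:down}--\ref{prop:pres}. Sufficiency is Proposition~\ref{prop:real}.
\end{proof}

\begin{example}
Let $\dz$ be the Turing degree of the decidable sets and $\dz'$ that of the halting problem. The quadruple $(\dz,\dz',\dz,\dz')$ gives a model whose conditional and safe belief theories are decidable, while its degrees of belief solve the halting problem. With $(\dz,\dz,\dz',\dz')$, the roles of safe belief and degrees of belief are exchanged. With $(\dz,\dz,\dz,\dz')$, the whole $L^{CDS}$-theory is decidable, yet the contraction has no computable presentation.
\end{example}

None of the three numerical bounds in the theorem can be lowered. With one agent or no atoms, the contraction of a component is finite. The function $g$ of Proposition~\ref{prop:pres} is then computable, so $\dm=\dc$. With cells of at most two worlds we have $\dd=\ds=\dc$, because $B_a^0\phi$, $B_a^{n+1}\phi$ and $\Box_a\phi$ are equivalent to $B_a^\top\phi$, $K_a\phi$ and $\phi\wedge B_a^\top\phi$.

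\section{Succinctness}\label{sec:succ}

On a finite model all four Turing degrees coincide, so we need a finer measure. The \emph{size} of a formula is its number of symbols, with each modality counted as one. A \emph{circuit} is a formula stored with each distinct subformula written only once. A formula \emph{separates} two worlds if it holds at exactly one of them.

\subsection{Lower bounds for formulas}

Fix $k\ge1$ and put $n=2k$. We define two-agent models $M_k^C$, $M_k^D$ and $M_k^S$, which differ only in their orders. Every world has a \emph{level} in $\{0,\dots,n\}$ and a \emph{role} in $\{0,1,2,3\}$. The $a$-cells are all tied. Apart from some singletons, they are the sets $U_i^h$ with $0\le i\le n$ and $h\in\{0,1,2\}$, whose members are specified below.

Call the bit strings $000$ and $011$ \emph{good}, and $100$ and $001$ \emph{bad}. Put
\[
H(000)=H(011)=\{0,1,2\},\qquad H(100)=\{1\},\qquad H(001)=\{2\}.
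\]
A level $i<n$ consists of four $b$-cells $G_i^z$, one for each of these strings $z=z_1z_2z_3$. The cell $G_i^z$ contains:
\begin{itemize}
\item for each $t\in\{1,2,3\}$, one world of role $t$ in $U_i^1$, one in $U_i^2$, and, if $z_t=1$, one in $U_i^0$;
\item for each $h\in H(z)$, one world of role $0$ in $U_{i+1}^h$.
\end{itemize}
Level $n$ consists of nine $b$-cells $\{x^{hh'},y^{hh'},e^{hh'}\}$, for $h,h'\in\{0,1,2\}$. Here $x^{hh'}\in U_n^h$ and $y^{hh'}\in U_n^{h'}$ have role 1, while $e^{hh'}$ has role 0 and is alone in its $a$-cell. The atom $p_t$ holds exactly at the worlds of role $t$, and $q$ holds exactly on $U_0^0$. Other atoms are false. There are $36n+27=72k+27$ worlds. Every $G_i^z$ contains all four roles, and for each $i$ the three cells $U_i^h$ contain the same roles.

The orders of agent $b$ are as follows.
\begin{itemize}
\item In $M_k^C$, each $G_i^z$ has two layers: first the worlds of roles $0,1,2$, then those of role $3$. The cells of level $n$ are tied. This model is normal, since bisimilar worlds have the same role.
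\item In $M_k^D$ and $M_k^S$, each $G_i^z$ is tied. The cells of level $n$ are $D$-switches and $S$-switches respectively.
\end{itemize}

\begin{proposition}\label{prop:short}
In $M_k^X$, the worlds $e^{01}$ and $e^{11}$ are separated by an $L^X$-formula. It has size $O(k)$ for $X=C$, and does not depend on $k$ for $X\in\{D,S\}$.
\end{proposition}

\begin{proof}
In $M_k^C$, put
\[
\delta_0=q,\qquad\delta_{i+1}=K_a\bigl(p_0\to B_b^{\neg p_0\wedge\delta_i}p_2\bigr).
\]
We show by induction that $\delta_i$ is true on $U_i^0$ and false on $U_i^1\cup U_i^2$. Assume this for $i<n$. Then $G_i^z$ has a $\delta_i$-world of role $t\ge1$ iff $z_t=1$. So the displayed conditional belief holds in $G_i^z$ iff $z$ is good. Among the cells $U_{i+1}^h$, only $U_{i+1}^0$ has no world of role 0 from a bad cell. This completes the induction. Hence $\hK_b(p_1\wedge\delta_n)$ separates $e^{01}$ and $e^{11}$.

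In $M_k^D$ and $M_k^S$, replace the conditional belief by $\neg s_1\wedge(s_2\vee\neg s_3)$, where $s_t=\hK_b(p_t\wedge\delta_i)$. The same induction shows that $x^{01}$ and $y^{01}$ are not bisimilar. The worlds $x^{11}$ and $y^{11}$ have the same valuation and the same cells, so they agree on $L^C$ and are bisimilar. Thus the switch of $e^{01}$ is open and that of $e^{11}$ is closed. Apply \eqref{eq:read} with agent $b$ and atom $p_0$.
\end{proof}

\begin{proposition}\label{prop:long}
Let $X\in\{C,D,S\}$. Suppose that a formula without belief modalities of kind $X$ separates $e^{01}$ and $e^{11}$ in $M_k^X$. Then it has at least $2^k$ occurrences of $q$, even if it uses arbitrary Boolean connectives as primitives.
\end{proposition}

\begin{proof}
We consider only formulas without modalities of kind $X$. The \emph{weight} of a formula is its number of occurrences of $q$. A formula is \emph{flat} on a level if its value there depends only on the role. It is \emph{$i$-flat} if it is flat on every level from $i$ upwards. We prove by induction on $j\le k$ that
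\[
\text{every formula of weight less than $2^j$ is $2j$-flat.}
\]
For $j=k$ this gives the proposition.

In a tied cell, degrees of belief and safe belief coincide with knowledge, and $B^{\psi_1}\psi_2$ coincides with $K(\psi_1\to\psi_2)$. So, without changing weights, we may assume that $K_a$ is the only modality of agent $a$.

Now let $\phi$ begin with a modality of agent $b$. Let its \emph{body} be its argument, or $\psi_1\to\psi_2$ if $\phi=B_b^{\psi_1}\psi_2$. Conditional belief is allowed only when $X\ne C$, and then the cells $G_i^z$ are tied. So in all cases there are sets of roles $R_t\supseteq\{0,1,2\}$, depending only on the modality and on $t$, with the following property.
\begin{quote}
$(*)$\quad At a world of role $t$ in any $G_i^z$, the formula $\phi$ holds iff its body holds at all worlds of $G_i^z$ with role in $R_t$.
\end{quote}

\step{Claim 1.} (a) A modality of agent $b$ preserves flatness on each level. (b) If the value of $\psi$ on $U_l^0\cup U_l^1\cup U_l^2$ depends only on the role, then $K_a\psi$ is constant on this set.

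\step{Proof of Claim 1.} Below level $n$, (a) follows from $(*)$. On level $n$ it is immediate for $X=C$, where the cells are tied. For $X\in\{D,S\}$ it follows from Lemma~\ref{lem:switch}, applied in the normalisation, since $x^{hh'}$ and $y^{hh'}$ have the same role. Part (b) holds because the three cells contain the same roles.

\medskip
By Claim 1 and structural induction, formulas of weight 0 are $0$-flat. This is the case $j=0$. Now assume the statement for some $j<k$, and put $i=2j$. We define two types of formula.
\begin{description}
\item[Type A.] The formula is $(i+2)$-flat, and constant on the role 0 worlds of level $i+1$. On levels $i$ and $i+1$ its value depends only on the role and the $a$-cell. For some $h\in\{1,2\}$ it agrees, role by role, on $U_{i+1}^0$ and $U_{i+1}^h$.
\item[Type B.] The formula is $(i+1)$-flat. On level $i$ its value depends only on the role and the $b$-cell. For some good $z$ and some bad $z'$ it agrees, role by role, on $G_i^z$ and $G_i^{z'}$.
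\end{description}
Formulas of either type are $(i+2)$-flat, so the next claim completes the induction on $j$.

\step{Claim 2.} Every formula $\phi$ of weight less than $2^{j+1}$ has type A or type B.

\step{Proof of Claim 2.} We use structural induction. Atoms have type A.

\step{Boolean connectives.} At most one argument has weight $2^j$ or more. So all arguments but at most one are $i$-flat. Combining a formula of either type with $i$-flat formulas preserves its type. For the same reason, the body of a conditional belief has one of the two types.

\step{The case $\phi=K_a\psi$.} Whichever type $\psi$ has, Claim 1(b) applies for every $l\ge i+2$, and $\phi$ agrees with $\psi$ on the singleton cells. So $\phi$ is $(i+2)$-flat and constant on the role 0 worlds of level $i+1$. Its value depends only on the $a$-cell. To see that it has type A, it remains to find $h$.

If $\psi$ has type A, the same $h$ works. Suppose that $\psi$ has type B, with strings $z,z'$, and let $H(z')=\{h\}$. On the roles $1,2,3$, the formula $\psi$ agrees on $U_{i+1}^0$ and $U_{i+1}^h$, by flatness. Both cells have a role 0 world from each good cell of level $i$. The only other role 0 world in them is the one that $U_{i+1}^h$ shares with $G_i^{z'}$. There $\psi$ has the same value as at the role 0 worlds of $G_i^z$. So $K_a\psi$ agrees on the two cells.

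\step{The case of a modality of agent $b$.} Let $\psi$ be the body of $\phi$. We show that $\phi$ has type B. It is $(i+2)$-flat by Claim 1(a). By $(*)$, its value on level $i$ depends only on the role and the $b$-cell. If $\psi$ has type B, the remaining conditions follow from $(*)$.

Suppose that $\psi$ has type A. In a cell of level $i+1$, a world in $U_{i+1}^0$ only repeats the value that $\psi$ has at the world of the same role in $U_{i+1}^h$. The value at role 0 is constant. So $\phi$ is flat on level $i+1$, by $(*)$. It remains to find a good and a bad cell of level $i$ on which $\phi$ agrees.

First suppose that $\psi$ fails at some role 0 world of level $i$. By type A, it fails at all role 0 worlds of $U_{i+1}^1$ or at all those of $U_{i+1}^2$. Each of these two sets meets a good cell and a bad cell. By $(*)$, $\phi$ is false throughout both.

Now suppose that $\psi$ holds at all role 0 worlds of level $i$, so that they can be ignored in $(*)$. Match the other worlds by role and $a$-cell. Then $G_i^{100}$ differs from $G_i^{000}$ by one extra world $v_1$ of role 1, and $G_i^{011}$ differs from $G_i^{001}$ by one extra world $v_2$ of role 2.
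\begin{itemize}
\item If $\psi$ holds at $v_1$, then $\phi$ agrees on $G_i^{000}$ and $G_i^{100}$.
\item If $\psi$ holds at $v_2$, then $\phi$ agrees on $G_i^{011}$ and $G_i^{001}$.
\item If $\psi$ fails at both, then $\phi$ is false throughout $G_i^{011}$ and $G_i^{100}$.
\end{itemize}
In each case the first cell is good and the second is bad. This proves the claim and the proposition.
\end{proof}

\begin{corollary}\label{cor:standard}
For two agents, there are $L^C$-formulas of size $O(k)$ such that every equivalent $L^{DS}$-formula has size at least $2^k$, whatever Boolean connectives it uses. The same holds for the literal semantics, which for safe belief is the standard one of \cite{bs,demey}.
\end{corollary}

\begin{proof}
Apply Propositions~\ref{prop:short} and~\ref{prop:long} with $X=C$. As $M_k^C$ is normal, the two semantics agree on it.
\end{proof}

\subsection{Upper bounds for formulas and circuits}

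Both upper bounds use partition refinement. Let $\nu_1,\dots,\nu_k$ be formulas whose truth sets, called \emph{blocks}, partition a model. Empty blocks are allowed. The \emph{tests} for this list are the atoms and the formulas $\hK_a\nu_i$ and $\nu_i\lhd_a\nu_j$. A formula \emph{splits} a block if it is not constant on it.

\begin{lemma}\label{lem:stable}
If no test splits a block, then the non-empty blocks are the bisimulation classes.
\end{lemma}

\begin{proof}
Blocks are closed under bisimilarity. Conversely, we show by induction that every $L^C$-formula defines a union of blocks. Suppose that $\psi$ and $\phi$ do. By Lemma~\ref{lem:basic}(ii), the values of $K_a\phi$ and $B_a^\psi\phi$ are determined by which blocks meet the cell and how their least ranks compare. The tests express these facts, and are constant on blocks. Now apply Theorem~\ref{thm:abdj}.
\end{proof}

\begin{proposition}\label{prop:exp}
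In a model with $N$ worlds, any two non-bisimilar worlds are separated by a formula of size $2^{O(N)}$ in each of $L^C$, $L^D$ and $L^S$.
\end{proposition}

\begin{proof}
Start with the single formula $\top$. As long as a test $\tau$ splits a block $\nu_i$, replace $\nu_i$ by $\nu_i\wedge\tau$ and $\nu_i\wedge\neg\tau$. There are at most $N-1$ steps, and each multiplies the total size by at most a constant. Lemma~\ref{lem:stable} gives the result for $L^C$.

For $L^S$, replace a test $\alpha\lhd_a\beta$ by the equivalent $\hK_a(\alpha\wedge\Box_a\neg\beta)$. For $L^D$, suppose that the test holds at $u$ and fails at $v$ in the same block. Let $m=\rk_a(\alpha)$ in the cell of $u$. Then $\neg B_a^m\neg\alpha\wedge B_a^m\neg\beta$ holds at $u$ and implies the test. So it also splits the block, and we use it instead.
\end{proof}

\begin{theorem}[Succinctness]\label{thm:succinct}
For every $X\in\{C,D,S\}$ and $k\ge1$, there is a two-agent model over five atoms, with $72k+27$ worlds, containing two worlds such that:
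\begin{enumerate}
\item[(i)] they are separated by an $L^X$-formula, of size $O(k)$ if $X=C$ and of constant size otherwise;
\item[(ii)] every separating formula in the combination of the other two logics has size at least $2^k$, whatever Boolean connectives it uses.
\end{enumerate}
As a function of the number of worlds, this lower bound is optimal up to a constant factor in the exponent.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:short}, \ref{prop:long} and~\ref{prop:exp}.
\end{proof}

The formulas of Proposition~\ref{prop:exp} depend on the model, since we inspect the model to choose each test. Given a bound on the number of worlds, a formula can make this choice itself.

\begin{lemma}\label{lem:names}
Given $N\ge1$ and a finite $Q\subseteq P$, one can compute $L^C$-circuits $\nu_1,\dots,\nu_N$, in time polynomial in $N$, $|Q|$ and $|A|$, with the following property. In every connected model over $Q$ with at most $N$ worlds, their non-empty truth sets are exactly the bisimulation classes.
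\end{lemma}

\begin{proof}
In such a model, $\hE^N\phi$ says that $\phi$ holds somewhere. Start with the list consisting of $\top$. Given a list $\nu_1,\dots,\nu_k$, enumerate all pairs $(\mu_l,\tau_l)$ of a formula from the list and a test, using only atoms of $Q$ as atomic tests. Put
\[
\sigma_l=\hE^N(\mu_l\wedge\tau_l)\wedge\hE^N(\mu_l\wedge\neg\tau_l),\qquad
\gamma=\bigvee_l\Bigl(\sigma_l\wedge\bigwedge_{l'<l}\neg\sigma_{l'}\wedge\mu_l\wedge\tau_l\Bigr).
\]
The next list is $\nu_1\wedge\neg\gamma,\dots,\nu_k\wedge\neg\gamma,\gamma$.

Consider any model as in the statement. If some test splits a block, then $\gamma$ is equivalent on that model to $\mu_l\wedge\tau_l$ for the first such pair, so the number of non-empty blocks grows. Otherwise $\gamma$ is false everywhere, and the non-empty blocks never change again. After $N-1$ rounds, therefore, no test splits a block, and Lemma~\ref{lem:stable} applies. Each round adds polynomially many new subformulas.
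\end{proof}

\begin{theorem}[Translation with shared subformulas]\label{thm:circuits}
Let $X\in\{C,D,S\}$. Given $N\ge1$, a finite $Q\subseteq P$ and an $L^{CDS}$-circuit $\phi$, one can compute an $L^X$-circuit that is equivalent to $\phi$ on all models over $Q$ with at most $N$ worlds. The time needed is polynomial in $N$, $|Q|$, $|A|$ and the length of $\phi$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:abdj}, truth at a world depends only on its component, so we may consider connected models. Take the circuits of Lemma~\ref{lem:names}. If $\nu_i$ holds at $v$, then $\rk_a(\nu_i)=\rk_a(v)$ in the cell of $v$. Put
\[
\rho_{a,0}=\top,\qquad\rho_{a,m+1}=\bigvee_i\bigl(\nu_i\wedge(\rho_{a,m}\lhd_a\nu_i)\bigr).
\]
The ranks in a cell form an initial segment of $\mathbb N$. So, by induction on $m$ and Lemma~\ref{lem:basic}(ii), $\rho_{a,m}$ holds at $v$ iff $\rk_a(v)\ge m$. All ranks are less than $N$. Hence, on the models considered,
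\[
B_a^m\psi\ \leftrightarrow\ K_a(\psi\vee\rho_{a,\min(m+1,N)}),\qquad
\Diamond_a\psi\ \leftrightarrow\ \bigvee_i\bigl(\nu_i\wedge\neg(\nu_i\lhd_a\psi)\bigr).
\]
Applying these equivalences from the inside out turns $\phi$ into an $L^C$-circuit. Then \eqref{eq:CS} gives an $L^S$-circuit, and \eqref{eq:CD} with $m=N$ gives an $L^D$-circuit. Each replacement adds polynomially many subformulas.
\end{proof}

\subsection{Reflection on expressivity, computability and succinctness}

The three comparisons order the logics differently. In expressivity, $L^C$ is strictly below $L^S$, and $L^D$ is incomparable with both \cite[Theorem 4]{abdj}. In computability, $L^C$ is below both $L^S$ and $L^D$, and each of these two can be harder than the other. In succinctness, every logic can beat the other two.

The hypotheses of Theorem~\ref{thm:circuits} all matter. Without shared subformulas it contradicts Theorem~\ref{thm:succinct}. Without the bound on the number of worlds, Theorem~\ref{thm:degrees} rules out computable translations of $L^D$ and $L^S$ into either of the other logics, even over one atom. Without a finite set of atoms, translations already fail on models with three worlds \cite[Propositions 11 and 12]{abdj}.

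\section{Comparison and applications}\label{sec:comparison}

\paragraph*{Computability}
The closest work is \cite{abdj}. Its model-dependent translation of $L^C$ into $L^D$ is the idea behind Proposition~\ref{prop:down}. Our $D$-switch and $S$-switch adapt the three-world models in its inexpressibility proofs, where the relevant difference lies in an atom that the formula does not mention. Inexpressibility by itself says little about computability: $L^C$ cannot be translated into $L^D$, and yet $T^D$ always computes $T^C$.

Demey \cite{demey} and Baltag and Cin\`a \cite{bc} study other notions of bisimulation for such modalities. Coding an enumerable set by a delayed difference is a standard device of computable structure theory \cite{ak}. We know of no earlier study of the Turing degrees of the theories of a plausibility model. Our upper bounds use the finiteness of cells, and we make no claim about infinite cells.

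\paragraph*{Succinctness}
Exponential gaps are known between several modal logics \cite{fhik,dfhi}. Figueira and Gor\'in \cite{fg} showed that describing a single world can require an exponentially long formula. Berkholz, Kuske and Schwarz \cite{bks} proved that adding $\leftrightarrow$ makes modal logic exponentially more succinct, and Pfau \cite{pfau} extended this to further classes of frames.

Since $\psi$ occurs both positively and negatively on the right of \eqref{eq:CS}, one might take the succinctness of conditional belief for another instance of that phenomenon. Corollary~\ref{cor:standard} shows that it survives every choice of connectives. For two agents, the classical reduction of conditionals to a unary modality \cite{boutilier,lamarre,bs} is thus unavoidably exponential. Our chain of identical levels is in the spirit of the gadget constructions for finite-variable logics \cite{grohe}.

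For one given system, small distinguishing circuits go back to Cleaveland \cite{cleaveland}. Wi\ss mann, Milius and Schr\"oder \cite{wms} obtain quasilinear ones for many types of system, and Martens and Groote \cite{mg} show that finding minimal distinguishing formulas is NP-hard. Proposition~\ref{prop:exp} follows the refinement method of \cite{cleaveland}. Lemma~\ref{lem:names} differs in giving one list of circuits for all connected models of a given size over $Q$, which is what a translation needs. The idea of carrying out a refinement inside the logic is due to Abiteboul and Vianu \cite{av} and, for bisimulation, to Otto \cite{otto}.

\paragraph*{Planning}
Epistemic planning is the application that motivates \cite{abdj}. Suppose that the states of a planning problem are known to have at most $N$ worlds, over a fixed finite set of atoms. By Theorem~\ref{thm:circuits}, a planner that supports one of the three logics can accept goals and preconditions in all of them, after a polynomial compilation that does not depend on the state. By Theorem~\ref{thm:succinct}, such a compilation must in general share subformulas.

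\end{document}
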